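# Sharp risk bounds for penalized likelihood density estimation over complicated domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the planar density estimator of Ferraccioli, Arnone, Finos, Ramsay and Sangalli (2021), which penalizes the log-likelihood by $\lambda\int(\Delta\log f)^2$ under Neumann boundary conditions. Its known convergence rate is an upper bound that rests on a hypothesis about the estimator itself. We remove this hypothesis, and we show that it fails for part of the admissible range of $\lambda$. For Lipschitz domains and every bounded log-density, we determine the symmetrized Kullback–Leibler risk up to constant factors, for all sample sizes $n$ and all $n^{-2}\le\lambda\le1$. If the log-density also lies in the domain of the Neumann Laplacian, we find the exact asymptotic risk whenever $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, and we extend the known rate to the finite element estimator on sufficiently fine meshes. For rougher domains whose Neumann eigenvalues satisfy $\sum_{k\ge1}\mu_k^{-2}<\infty$, and for bounded densities that may vanish, we prove a Hellinger oracle inequality with explicit constants.

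**Keywords:** differential regularization; Neumann Laplacian; Kullback–Leibler risk; oracle inequality; finite elements.

## 1 Introduction

Estimating a density is often the first step in the analysis of spatial point data. When the data lie in a region cut by rivers, coastlines or holes, the estimate should be smoothed within the region and not across its boundary.

Ferraccioli et al. (2021) achieve this by penalizing the likelihood with the squared Laplacian of the log-density. Their main result, Theorem 3.2 of that paper, concerns a bounded log-density $g_0$ with square integrable Laplacian. It states that the estimator $\hat g$ satisfies

$$D_{sKL}(\hat g,g_0)=O(n^{-1}\lambda^{-1/2}+\lambda)\qquad\text{as }\lambda\to0,\ n\lambda^{1/2}\to\infty, \tag{1}$$

where $D_{sKL}$ is the symmetrized Kullback–Leibler distance. The theorem assumes that $c\,\mathrm{Var}_{g_0}\le \mathrm{Var}_g$ for all $g$ in a convex set containing $\hat g$, where $\mathrm{Var}_g$ is the variance under the density $e^g$. We call this the *variance condition*. It requires in advance that the random estimate stay away from zero.

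Penalization of the log-density goes back to Silverman (1982). The variance condition comes from Gu and Qiu (1993), and Gu (2013) uses it to obtain faster upper bounds for smoother densities. One can avoid it by confining the estimator to a neighbourhood of the truth, through linearization (Cox and O'Sullivan, 1990) or self-concordance (Marteau-Ferey et al., 2019), at the price of further restrictions on the smoothness or on $\lambda$. Entropy methods give upper bounds in the weaker Hellinger distance (van de Geer, 2000).

Other results for complicated domains concern different procedures. Bertin et al. (2023) and Bertin and Klutchnikoff (2026) study pointwise density estimation, and Nakagawa et al. (2026) analyse a linear estimator built from the Neumann heat kernel. Arnone et al. (2022) treat least squares regression with differential regularization, including its finite element version.

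In this paper we strengthen (1) in four ways, without any assumption on the estimator.

1. On Lipschitz domains, for every bounded $g_0$ and $n^{-2}\le\lambda\le1$, we prove matching upper and lower bounds for $\mathbb E D_{sKL}(\hat g,g_0)$. These cannot be obtained by verifying the variance condition, which we show to fail when $n\lambda^{1/2}=o(\log n)$.
2. If moreover $g_0$ lies in the domain of the Neumann Laplacian, we find the leading constant of the risk over the whole range of $\lambda$ in (1).
3. Under the same conditions, we prove (1) in expectation for the finite element estimator, provided that the mesh is fine enough relative to $\lambda$.
4. For rough domains, including many with cusps, and bounded densities that may vanish, we prove a Hellinger oracle inequality. Its stochastic term depends on the domain only through the Neumann eigenvalues.

The proofs split the empirical measure into a density and the Laplacian of a small function, and the penalty absorbs the second part. This uses the duality between penalized likelihood and maximum entropy (see Dudík et al., 2007). Eggermont and LaRiccia (1999) also compare a penalized likelihood estimator with a kernel estimator, for a different penalty on the line. One of our two splittings combines heat smoothing of the sample, as in Ambrosio et al. (2019), with truncation at each scale, as in the chaining of Ossiander (1987). The other smooths the sample with a resolvent weighted by the true density.

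Section 2 defines the estimator, and Section 3 states its theoretical properties. Section 4 covers finite elements, and Section 5 lists open questions. The proofs are in the appendices.

## 2 The estimator with differential regularization

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected. We take $|\Omega|=1$; the dilation that achieves this replaces $\lambda$ by $\lambda/|\Omega|$ and leaves all our losses unchanged. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The observations $X_1,\dots,X_n$ are independent with density $f_0$, and $g_0=\log f_0$. We set

$$P_nv=\frac1n\sum_{i=1}^n v(X_i),\qquad \nu_nv=P_nv-\int f_0v .$$

Let $A=-\Delta$ be the Neumann Laplacian. Its domain $D(A)$ consists of those $g\in H^1(\Omega)$ for which some $Ag\in L^2(\Omega)$ satisfies $\langle Ag,v\rangle=\int\nabla g\cdot\nabla v$ for all $v\in H^1(\Omega)$. By interior regularity, such functions are continuous in $\Omega$, and evaluation at a point of $\Omega$ is continuous in the graph norm. Throughout, we assume that $H^1(\Omega)$ embeds compactly in $L^2(\Omega)$. Then $A$ has eigenvalues $0=\mu_0<\mu_1\le\mu_2\le\cdots$, with orthonormal eigenfunctions $\phi_k$.

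For a deterministic $\lambda>0$, the estimator is $\hat f=e^{\hat g}$, where $\hat g$ minimizes

$$L(g)=-P_ng+\int e^g+\lambda\|Ag\|^2 \tag{2}$$

over $D(A)$. If $\Omega$ is convex or of class $C^2$, then $D(A)$ is the space used by Ferraccioli et al. (2021), namely the $H^2$ functions with zero normal derivative (Grisvard, 1985). With re-entrant corners $D(A)$ is larger, and the last remark of Section 4 covers the smaller space.

We use the losses

$$D_{sKL}(g,g')=\int(e^g-e^{g'})(g-g'),\quad \mathrm{KL}(f\|f')=\int f\log\frac f{f'},\quad \mathrm{Hel}^2(f,f')=\int(\sqrt f-\sqrt{f'})^2 .$$

For densities, $\mathrm{Hel}^2\le\mathrm{KL}$.

### 2.1 Finite-dimensional versions

Let $W$ be a finite-dimensional subspace of $H^1(\Omega)\cap C(\overline\Omega)$ that contains the constants. Define $A_W:W\to W$ by $\langle A_Wg,v\rangle=\int\nabla g\cdot\nabla v$ for $v\in W$, and set $V_W=W$. We also allow $W=H^1(\Omega)$, in which case $A_W=A$ and $V_W=D(A)$.

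In either case, $\hat g_W=\log\hat f_W$ minimizes (2) over $V_W$, with $A_W$ in place of $A$. The orthonormal eigenfunctions of $A_W$ are denoted by $e_k$ and its eigenvalues by $\mu_k^W$. The min–max principle gives $\mu_k^W\ge\mu_k$.

Let $\Pi z\in W$ be the Ritz projection of $z$, defined by $\int\Pi z=\int z$ and $\int\nabla(z-\Pi z)\cdot\nabla v=0$ for $v\in W$. We measure the resolution of $W$ by

$$\delta_W=\sup\{\|z-\Pi z\|:\ z\in D(A),\ \|Az\|\le1\},$$

which is zero for $W=H^1(\Omega)$.

## 3 Theoretical properties

We first check that the estimator exists in this generality. We then determine the order and the leading constant of its risk, and finally turn to rough domains.

### 3.1 Well posedness

**Theorem 3.1.** *The minimizer $\hat g_W$ exists and is unique, and $\int\hat f_W=1$. If $g\in V_W$ and $\int e^g<\infty$, then $h=\hat g_W-g$ satisfies*

$$\int\hat f_Wh+2\lambda\langle A_W\hat g_W,A_Wh\rangle\le P_nh. \tag{3}$$

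*For every bounded $v\in V_W$,*

$$\int\hat f_Wv+2\lambda\langle A_W\hat g_W,A_Wv\rangle=P_nv. \tag{4}$$

*Proof.* See Appendix A. □

### 3.2 Order of the risk

Let $p_s(x,y)$ be the Neumann heat kernel, that is, the kernel of $S_s=e^{-sA}$.

**Assumption H.** There is a constant $\kappa$ such that $|p_s(x,y)-1|\le\kappa/s$ for all $s>0$ and $x,y\in\Omega$.

**Assumption B.** The true log-density satisfies $\|g_0\|_\infty\le K$.

Every Lipschitz domain satisfies Assumption H, whatever its holes and re-entrant corners. Indeed, on a bounded planar domain with the $H^1$ extension property, $p_s\le C/s$ for $s\le1$ (Davies, 1989, Theorem 2.4.4), and the gap $\mu_1>0$ gives exponential decay of $p_s-1$ for $s\ge1$. Assumption B requires no smoothness. The smoothness of $g_0$ enters through

$$B_\lambda=\sum_{k\ge1}\min(1,\lambda\mu_k^2)^2\,\langle g_0,\phi_k\rangle^2 .$$

**Theorem 3.2.** *Under Assumptions H and B, there are $c,C>0$, depending only on $\kappa$ and $K$, such that for all $n\ge1$ and $n^{-2}\le\lambda\le1$,*

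$$c\,\big(n^{-1}\lambda^{-1/2}+B_\lambda\big)\ \le\ \mathbb E D_{sKL}(\hat g,g_0)\ \le\ C\,\big(n^{-1}\lambda^{-1/2}+B_\lambda\big).$$

*If $g_0$ is not constant, the risk tends to zero along a sequence $\lambda=\lambda_n>0$ if and only if $\lambda\to0$ and $n\lambda^{1/2}\to\infty$.*

*Proof.* See Appendix B. □

**Remark.** If $g_0\in D(A^{\beta/2})$ with $0<\beta\le4$, then $B_\lambda\le\lambda^{\beta/2}\|A^{\beta/2}g_0\|^2$, and a suitable $\lambda$ gives the rate $n^{-\beta/(\beta+1)}$. The case $\beta=2$ is (1), now in expectation and without the variance condition. For nonconstant $g_0$, the ratio $B_\lambda/\lambda^2$ is bounded away from zero on $(0,1]$, so no choice of $\lambda$ gives a risk $o(n^{-4/5})$.

**Remark.** The bound (1) on the risk needs $g_0$ to satisfy the Neumann condition, which is implicit in Ferraccioli et al. (2021). On the unit square, take $g_0(x)=x_1+\text{const}$, so that $\Delta g_0=0$. Its coefficient on $\sqrt2\cos(\pi kx_1)$ is $-2\sqrt2(\pi k)^{-2}$ for odd $k$, and its other nonconstant modes vanish. Hence $B_\lambda\asymp\lambda^{3/4}$, and the best attainable risk has order $n^{-3/5}$ instead of $n^{-2/3}$.

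The next result shows that Theorem 3.2 covers values of $\lambda$ for which the variance condition is false.

**Proposition 3.3.** *Under Assumptions H and B, if $n\lambda^{1/2}=o(\log n)$, then $\inf_\Omega\hat f\to0$ in probability. For each fixed $c>0$, the probability that $c\,\mathrm{Var}_{g_0}(v)\le\mathrm{Var}_{\hat g}(v)$ for all $v\in C_c^\infty(\Omega)$ tends to zero.*

*Proof.* See Appendix C. □

### 3.3 Exact asymptotic risk

Let $T=f_0+2\lambda A^2$, which is self-adjoint on $D(A^2)$. The bias of the linearized problem is $b_\lambda=T^{-1}(f_0g_0)-g_0$.

**Theorem 3.4.** *Let Assumption H hold, and let $g_0$ belong to $D(A)$ or be a uniform limit of elements of $D(A)$. If $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, then*

$$\mathbb E D_{sKL}(\hat g,g_0)=(1+o(1))\left\{\frac{\int\sqrt{f_0}}{16\sqrt2\;n\lambda^{1/2}}+\int f_0b_\lambda^2\right\}.$$

*If $g_0\in D(A^2)$, the last integral may be replaced by $4\lambda^2\int(\Delta^2g_0)^2/f_0$.*

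*Proof.* See Appendix D. □

In particular, the shape of the boundary does not affect the variance term to first order.

### 3.4 Rough domains and vanishing densities

We now drop Assumptions H and B, and suppose only that $0\le m\le f_0\le M<\infty$. Put $\omega=M/m$ if $m>0$ and $W=H^1(\Omega)$, and $\omega=\infty$ otherwise. Define

$$N_\lambda=\inf_{\tau>0}\ \sum_{k\ge1}\left\{\frac1{(1+\tau\mu_k)^2}+\frac M{8\lambda}\min\Big(\frac1{\mu_k^2},\ \frac{\tau}{4\mu_k},\ \omega\tau^2\Big)\right\}.$$

This is finite whenever $\sum_{k\ge1}\mu_k^{-2}<\infty$.

**Theorem 3.5.** *Let $0\le m\le f_0\le M$, and let $W$ be as in Section 2.1. For all $n\ge1$, all $\lambda>0$ and all $g\in V_W$ with $\int e^g=1$,*

$$\mathbb E\,\mathrm{KL}(\hat f_W\|e^g)\le \mathrm{KL}(f_0\|e^g)+\frac\lambda2\|A_Wg\|^2+\frac{N_\lambda}n,$$

$$\mathbb E\,\mathrm{Hel}^2(\hat f_W,f_0)\le 2\,\mathrm{KL}(f_0\|e^g)+\lambda\|A_Wg\|^2+\frac{4N_\lambda}n .$$

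*If $\mu_k\ge ak$ for some $a>0$ and all $k$, then*

$$N_\lambda\le\frac1a\sqrt{\frac{M\ell}{8\lambda}},\qquad \ell=5+\log_+\min\Big(\omega,\frac M{a^2\lambda}\Big).$$

*Proof.* See Appendix E. □

For example, if $\mu_k\ge ak$ and $g_0\in D(A)$ is bounded, then

$$\mathbb E\,\mathrm{KL}(\hat f\|f_0)\le\frac\lambda2\int(\Delta g_0)^2+\frac1{an}\sqrt{\frac{\|f_0\|_\infty\,(5+\sup g_0-\inf g_0)}{8\lambda}} .$$

The minimum of the density enters the last term only through the square root of its logarithm.

**Remark.** Suppose that $\partial\Omega$ is locally the graph of an $\alpha$-Hölder function, which allows cusps. Netrusov and Safarov (2005) show that the number of eigenvalues below $E$ is then $O(E+E^{1/(2\alpha)})$ as $E\to\infty$. For $\alpha\ge1/2$ this gives $\mu_k\ge ak$, so the last display has the order in (1). For $1/4<\alpha<1/2$, the choice $\tau=\lambda^{1/2}$ gives $N_\lambda=O(\lambda^{-1/(4\alpha)})$.

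## 4 The finite element estimator

Let $\Omega$ be a polygon, and let $W$ consist of the continuous piecewise polynomials of a given degree on a triangulation of $\Omega$. If $R_0$ and $R_1$ are the mass and stiffness matrices and $\mathbf g$ is the coefficient vector of $g$, then $\|A_Wg\|^2=\mathbf g^\top R_1R_0^{-1}R_1\mathbf g$. Thus $\hat g_W$ is the discretized estimator of Ferraccioli et al. (2021), with $\int e^g$ evaluated exactly. Theorem 3.5 applies to it on every mesh. For the symmetrized distance we have the following bound.

**Theorem 4.1.** *Let $\Omega$ be Lipschitz, $g_0\in D(A)$ and $n\lambda^{1/2}\ge1$. For every $W$ as in Section 2.1,*

$$\mathbb E D_{sKL}(\hat g_W,g_0)\le C\left\{\frac{1+\delta_W\lambda^{-1/2}}{n\lambda^{1/2}}+\lambda+\delta_W^2\right\},$$

*where $C$ depends only on $\Omega$ and $\|Ag_0\|$. In particular, the rate (1) holds in expectation whenever $\delta_W=O(\lambda^{1/2})$.*

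*Proof.* See Appendix F. □

For linear elements on shape-regular meshes of size $h$, standard estimates give $\delta_W=O(h^2)$ on convex polygons. If the largest angle is $\vartheta>\pi$, they give $\delta_W=O(h^{2\sigma})$ for every $\sigma<\pi/\vartheta$ (Ciarlet, 2002; Grisvard, 1985). On a convex polygon, a number of nodes of order $n^{1/3}$ is therefore enough for the rate $n^{-2/3}$.

**Remark.** The same proof gives the bound with $\delta_W=0$ for a minimizer of (2) over any linear subspace of $D(A)$ that contains $g_0$. This covers the $H^2$ space of Ferraccioli et al. (2021) on nonconvex polygons.

## 5 Discussion and open questions

For Lipschitz domains and bounded log-densities, Theorem 3.2 settles the order of the risk throughout the range in which the estimator is consistent. Theorem 3.4 supplies the constant under a mild regularity condition.

Theorem 3.5 is more general but less complete. It controls the Hellinger distance and only one of the two Kullback–Leibler divergences, and we have no matching lower bound on rough domains. We do not know whether its factor $\sqrt\ell$ is necessary. Selection of $\lambda$ by cross-validation, quadrature error and the approximation of curved boundaries by polygons are not covered here, and are natural next steps.

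## References

Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 433–477.

Arnone, E., Kneip, A., Nobile, F. and Sangalli, L. M. (2022). Some first results on the consistency of spatial regression with partial differential equation regularization. *Statist. Sinica* 32, 209–238.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N. and Ouimet, F. (2023). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

Ciarlet, P. G. (2002). *The Finite Element Method for Elliptic Problems*. SIAM.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* 18, 1676–1695.

Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge University Press.

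Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.* 8, 1217–1260.

Eggermont, P. P. B. and LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* 27, 1600–1615.

Ferraccioli, F., Arnone, E., Finos, L., Ramsay, J. O. and Sangalli, L. M. (2021). Nonparametric density estimation over complicated domains. *J. R. Stat. Soc. Ser. B* 83, 346–368. Theorem numbers refer to MOX-Report 31/2021.

Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains*. Pitman.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Ann. Statist.* 21, 217–234.

Kröger, P. (1992). Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space. *J. Funct. Anal.* 106, 353–357.

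Laptev, A. (1997). Dirichlet and Neumann eigenvalue problems on domains in Euclidean spaces. *J. Funct. Anal.* 151, 531–545.

Li, L. and Strohmaier, A. (2016). Heat kernel estimates for general boundary problems. *J. Spectr. Theory* 6, 903–919.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *Proc. Conference on Learning Theory*.

Nakagawa, T., Takanashi, K., McAlinn, K. and Kanamori, T. (2026). Fast boundary-aware spatial intensity estimation on complex domains. arXiv:2607.22366.

Netrusov, Yu. and Safarov, Yu. (2005). Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Comm. Math. Phys.* 253, 481–509.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 897–919.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10, 795–810.

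Trudinger, N. S. (1967). On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* 17, 473–483.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

## A Proof of Theorem 3.1

Let $g\in V_W$ and $\gamma=\int g$. We have $\|g-\gamma\|\le\|A_Wg\|/\mu_1$, and point evaluation is continuous. Hence $|P_ng-\gamma|\le C_X\|A_Wg\|$, where $C_X$ depends on the sample. By Jensen's inequality, the functional is at least

$$e^\gamma-\gamma+\lambda\|A_Wg\|^2-C_X\|A_Wg\|,$$

so it is coercive in the graph norm. It is lower semicontinuous by Fatou's lemma, and strictly convex where finite. It therefore has a unique minimizer. Optimality with respect to added constants gives $\int\hat f_W=1$, as in Silverman (1982).

As $\theta\downarrow0$, the quotient $\theta^{-1}(e^{\hat g_W-\theta h}-e^{\hat g_W})$ decreases to $-\hat f_Wh$, and it is integrable at $\theta=1$. Monotone convergence and minimality give (3), and show that $\hat f_Wh$ is integrable. Taking $g=\hat g_W\pm v$ gives (4). □

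## B Proof of Theorem 3.2

In Appendices B, C, D and F we write $D=D_{sKL}$, $t=\lambda^{1/2}$, $m=e^{-K}$ and $M=e^K$. In Appendices B and D, the constants $c,C$ depend only on $\kappa$ and $K$.

Let $R_s=(I+sA)^{-1}$. Then $sAR_s=I-R_s$ and

$$R_s^j=\int_0^\infty\frac{\rho^{j-1}e^{-\rho}}{(j-1)!}\,S_{s\rho}\,d\rho. \tag{5}$$

The operators $S_s$ and $R_s^j$ have symmetric nonnegative kernels that integrate to one. In particular, they are contractions on $L^2$ and on $L^\infty$.

Assumption H has two immediate consequences. First, $\sum_{k\ge1}e^{-s\mu_k}\le\kappa/s$, and the choice $s=1/\mu_k$ gives

$$\mu_k\ge k/(e\kappa). \tag{6}$$

Second, $\int(p_s(x,y)-1)^2dx=p_{2s}(y,y)-1\le\kappa/(2s)$. For $v\in D(A)$ we have $v-S_sv=\int_0^sS_\rho Av\,d\rho$ and $\int Av=0$. With (5), this yields

$$\max\big(\|v-S_sv\|_\infty,\ \|v-R_sv\|_\infty\big)\le\sqrt{2\kappa s}\,\|Av\|. \tag{7}$$

Thus $D(A)\subset L^\infty$, and (4) holds for all $v\in V_W$.

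The upper bound uses two lemmas. The first splits the noise into a uniformly small function and a part that the penalty can absorb.

**Lemma B.1.** *Let Assumptions H and B hold, and let $s\ge\max(1/n,\delta_W)$. There are a random function $\xi$ and a random variable $Z\ge0$ such that*

$$\|\xi\|_\infty\le(ns)^{-1/2},\qquad \mathbb EZ^2\le\frac{Cs}n,\qquad |\nu_nv-\langle\xi,v\rangle|\le Z\|A_Wv\|\quad\text{for all }v\in V_W .$$

*Proof.* Given $v\in V_W$, let $z\in D(A)$ solve $Az=A_Wv$ with $\int z=\int v$. Then $\Pi z=v$, so for $s'\ge s$,

$$\|(I-S_{s'})v\|\le\|(I-S_{s'})z\|+\|z-v\|\le(s'+\delta_W)\|A_Wv\|\le2s'\|A_Wv\|. \tag{8}$$

Put $s_j=2^js$ and $Y_j(y)=\nu_n\,p_{s_j}(\cdot,y)$. Since $\|Y_j\|_\infty\le2\kappa/s_j\to0$, telescoping gives

$$\nu_nv=\nu_n(I-S_s)v+\sum_{j\ge0}\langle Y_j,(I-S_{s_j})v\rangle. \tag{9}$$

Expanding $v$ in the basis $e_k$ bounds the first term in absolute value by $Z_0\|A_Wv\|$, where

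$$Z_0^2=\sum_{k\ge1}\{\nu_n(I-S_s)e_k\}^2/(\mu_k^W)^2 .$$

By (8) and (6), $\mathbb EZ_0^2\le Mn^{-1}\sum_{k\ge1}\min(\mu_k^{-2},4s^2)\le Cs/n$.

Next, $Y_j(y)$ is an average of $n$ independent centred variables, each bounded by $2\kappa/s_j$ and with variance at most $M\kappa/(2s_j)$. Rosenthal's inequality and $ns_j\ge1$ give

$$\mathbb EY_j(y)^6\le C\{(ns_j)^{-3}+(ns_j)^{-5}\}\le C(ns_j)^{-3}.$$

Let $\epsilon_j=\frac12(1-2^{-1/8})\,2^{-j/8}(ns)^{-1/2}$. Split $Y_j=Y_j'+Y_j''$ with $Y_j'=Y_j\mathbf 1\{|Y_j|\le\epsilon_j\}$, and set

$$\xi=\sum_{j\ge0}(I-S_{s_j})Y_j',\qquad Z=Z_0+2\sum_{j\ge0}s_j\|Y_j''\| .$$

Then $\|\xi\|_\infty\le2\sum_j\epsilon_j=(ns)^{-1/2}$, and the third claim follows from (8) and (9). Finally,

$$s_j^2\,\mathbb E\|Y_j''\|^2\le Cs_j^2\,\epsilon_j^{-4}(ns_j)^{-3}\le C\,2^{-j/2}s/n,$$

and Minkowski's inequality gives $\mathbb EZ^2\le Cs/n$. □

The second lemma is deterministic and needs no bound on the estimator.

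**Lemma B.2.** *Let Assumption H hold. Suppose that $\bar g\in V_W$, $q\in L^\infty$ and $Z\ge0$ satisfy*

$$|P_nv-\langle q,v\rangle-2\lambda\langle A_W\bar g,A_Wv\rangle|\le Z\|A_Wv\|\quad\text{for all }v\in V_W. \tag{10}$$

*If $\|g\|_\infty\le K+1$ and $|q-e^g|\le e^g/8$, then*

$$D(\hat g_W,g)\le\frac{Z^2}{4\lambda}+C\|q-e^g\|^2+C\int(\bar g-g)^2e^{4|\bar g-g|}.$$

*Proof.* Apply (4) and (10) to $h=\hat g_W-\bar g$. This gives

$$\int(\hat f_W-q)h\le Z\|A_Wh\|-2\lambda\|A_Wh\|^2\le\frac{Z^2}{8\lambda}. \tag{11}$$

At a fixed point of $\Omega$, write $u=\hat f_W-e^g$, $v=\hat g_W-g$, $d=q-e^g$ and $\varepsilon=\bar g-g$. The integrand in (11) equals $uv-u\varepsilon-dv+d\varepsilon$, and $uv\ge0$. We bound the two middle terms.

- If $|v|\ge4|\varepsilon|$, then $|u\varepsilon|\le uv/4$. Otherwise $|u|\le4e^g|\varepsilon|e^{4|\varepsilon|}$.
- If $|u|\ge4|d|$, then $|dv|\le uv/4$. Otherwise $|u|\le e^g/2$, so $|v|\le2e^{-g}|u|\le8e^{-g}|d|$.

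The integrand is therefore at least $uv/2-Cd^2-C\varepsilon^2e^{4|\varepsilon|}$. Integrating proves the lemma. □

We also need an approximation of $g_0$. Let $\bar g_s=(2R_s^2-R_s^4)g_0\in D(A^2)$. Then

$$g_0-\bar g_s=(I+R_s)^2(I-R_s)^2g_0,\qquad s^2A^2\bar g_s=(2I-R_s^2)(I-R_s)^2g_0 .$$

Consequently,

$$\|g_0-\bar g_s\|_p+s^2\|A^2\bar g_s\|_p\le7\,\|(I-R_s)^2g_0\|_p,\qquad p\in\{2,\infty\}. \tag{12}$$

Here $\|(I-R_s)^2g_0\|_\infty\le4K$. For $s=\theta t$ with $\theta\ge1$, the eigenfunction expansion gives

$$B_\lambda/16\le\|(I-R_s)^2g_0\|^2\le\theta^4B_\lambda. \tag{13}$$

**Upper bound.** Take $s=\theta t$, apply Lemma B.1, and put $q=f_0+\xi-2\lambda A^2\bar g_s$. Then (10) holds with $\bar g=\bar g_s$. By (12) and $nt\ge1$,

$$\|q-f_0\|_\infty\le\theta^{-1/2}+56K\theta^{-2}.$$

Fix $\theta=\theta(K)\ge1$ so that this is at most $m/8$. Lemma B.2 with $g=g_0$, together with (12) and (13), gives

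$$\mathbb ED(\hat g,g_0)\le C\Big(\frac s{n\lambda}+\frac1{ns}+B_\lambda\Big)\le C\Big(\frac1{nt}+B_\lambda\Big).$$

**Lower bound.** Let $\lambda>0$ be arbitrary. Take $s\ge t$, and write $R=R_s$ and $\alpha=\lambda/s^2\le1$. By (5), the kernel $r$ of $R^2$ satisfies $|r-1|\le\kappa/s$. Put

$$Y(y)=\nu_n\,r(\cdot,y),\qquad \beta=2\alpha(I-R)^2g_0 .$$

Using (4) with $v=R^2\varphi$, for arbitrary $\varphi\in L^2$, we obtain

$$Y-\beta=R^2(\hat f-f_0)+2\alpha(I-2R+R^2)(\hat g-g_0). \tag{14}$$

Let $\Phi(z)=\sqrt{1+z^2}-1$. This function is even, convex and comparable to $\min(z^2,|z|)$, and it satisfies $\Phi(z+z')\le2\Phi(z)+2\Phi(z')$. Jensen's inequality gives $\int\Phi(R\varphi)\le\int\Phi(\varphi)$. Treating the cases $|\hat g-g_0|\le1$ and $|\hat g-g_0|>1$ separately, we also have

$$\Phi(\hat f-f_0)+\Phi(\hat g-g_0)\le C(\hat f-f_0)(\hat g-g_0).$$

Hence (14) implies $\int\Phi(Y-\beta)\le CD(\hat g,g_0)$. Since $\mathbb EY=0$, we have $\Phi(\beta)\le\mathbb E\Phi(Y-\beta)$, and so

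$$\int\Phi(\beta)+\mathbb E\int\Phi(Y)\le C\,\mathbb ED(\hat g,g_0). \tag{15}$$

First take $s=t$. Since $|\beta|\le8K$, (13) and (15) give $\mathbb ED(\hat g,g_0)\ge cB_\lambda$ for every $\lambda>0$.

Now let $\lambda\le1$, and take $s=\max(t,1/n)\le1$. Write $\sigma^2(y)=\mathbb EY(y)^2$. Since $\int|r(x,y)-1|\,dx\le2$, we have $\sigma^2\le2M\kappa/(ns)\le C$. Therefore

$$\mathbb EY^4\le3\sigma^4+\Big(\frac{2\kappa}{ns}\Big)^2\sigma^2\le C\sigma^2 .$$

For a large enough constant $C_1$, this gives $\mathbb E[Y^2\mathbf 1\{|Y|>C_1\}]\le\sigma^2/2$. It follows that $\mathbb E\Phi(Y)\ge c\sigma^2$ at every point.

The Neumann eigenvalues of a planar domain of unit area satisfy $\mu_k\le8\pi k$ (Kröger, 1992; Laptev, 1997). Thus

$$\int\sigma^2=\frac1n\sum_{k\ge1}\frac{\mathrm{Var}\,\phi_k(X_1)}{(1+s\mu_k)^4}\ge\frac mn\sum_{k\ge1}\frac1{(1+8\pi sk)^4}\ge\frac c{ns}.$$

By (15), $\mathbb ED(\hat g,g_0)\ge c\min\{1,(nt)^{-1}\}$ for every $\lambda\le1$. This completes the two-sided bound.

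Finally, $B_\lambda$ is nondecreasing in $\lambda$, tends to zero with $\lambda$, and is positive when $g_0$ is not constant. The upper bound and the two lower bounds therefore give the characterization of consistency. □

## C Proof of Proposition 3.3

Let $\varrho^2=\log n/(4\pi Mn)$. For large $n$, the domain contains a number of order $\varrho^{-2}$ of disjoint discs of radius $\varrho$. Each is free of observations with probability at least $(1-\log n/(4n))^n\ge n^{-1/2}$, so the expected number of empty discs diverges. These events are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. By Chebyshev's inequality, some disc is empty with probability tending to one.

Let $0\le\chi\le1$ be a rescaled smooth cutoff, supported in an empty disc and equal to one on the concentric disc of radius $\varrho/2$. Then $|\Delta^2(\chi^8)|\le C\varrho^{-4}\chi^4$. Suppose that $\hat f\ge c_0$, for a fixed $c_0>0$. Then $|\hat g|\le C\hat f^{1/2}$, with $C$ depending on $c_0$. Equation (4) and the Cauchy–Schwarz inequality give

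$$J:=\int\hat f\chi^8=-2\lambda\int\hat g\,\Delta^2(\chi^8)\le C\lambda\varrho^{-3}J^{1/2}.$$

Hence $J\le C(\lambda\varrho^{-4})^2\varrho^2=o(\varrho^2)$. For large $n$ this contradicts $J\ge c_0\pi\varrho^2/4$, which proves the first claim.

If $v$ is supported in a disc of probability $p$, then $\mathrm{Var}_{g_0}(v)\ge(1-p)m\|v\|^2$ and $\mathrm{Var}_{\hat g}(v)\le\int\hat fv^2$. Shrinking the disc to a point shows that the variance condition forces $\hat f\ge cm$ throughout $\Omega$. The second claim follows. □

## D Proof of Theorem 3.4

By (7), $g_0$ is bounded and $\|(I-R_t)g_0\|_\infty\to0$. Let $R=R_t$, let $F$ denote multiplication by $f_0$, and set

$$U=TR^2=FR^2+2(I-R)^2 .$$

For $v\in D(A^2)$ we have $m\|v\|\le\|Tv\|$ and $2\lambda\|A^2v\|\le\|Tv\|+M\|v\|$. Hence $U$ and $U^{-1}=(I+tA)^2T^{-1}$ are bounded on $L^2$, uniformly in $t$. Since $T^{-1}=R^2U^{-1}$, (6) gives the Hilbert–Schmidt bounds

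$$\|R\|_{HS}^2+\|T^{-1}\|_{HS}^2\le C/t\qquad(t\le1). \tag{16}$$

Choose a compact interval in $(0,\infty)$ that contains the spectrum of $UU^*$ for every $t$, and also the numbers $\{y\rho^2+2(1-\rho)^2\}^2$ for $y\in[m,M]$ and $\rho\in[0,1]$. Fix $\eta\in(0,1)$. Take a polynomial $\psi$ with $|1-z\psi(z)|\le\eta$ on that interval, and put $Q=U^*\psi(UU^*)$. This is a noncommutative polynomial in $F$ and $R$ whose coefficients do not depend on $t$. Consequently,

$$\|I-UQ\|_{L^2\to L^2}\le\eta,\qquad \|Q\|_{L^\infty\to L^\infty}+\|UQ\|_{L^\infty\to L^\infty}\le C_\eta. \tag{17}$$

Constants written without a subscript do not depend on $\eta$.

**Lemma D.1.** *Let $\Theta_\lambda=\mathrm{tr}(FT^{-1}FT^{-1})$. Then $t\,\Theta_\lambda\to\int\sqrt{f_0}/(16\sqrt2)$ as $\lambda\to0$.*

*Proof.* We have $T^{-1}-R^2Q=T^{-1}(I-UQ)$. By (16) and (17),

$$t\,|\Theta_\lambda-\mathrm{tr}(FR^2QFR^2Q)|\le C\eta .$$

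The operator $FR^2QFR^2Q$ is a fixed linear combination of words in $F$ and $R$, each containing $R$ at least four times. We show that the order of the letters is asymptotically irrelevant. By Assumption H,

$$\|FS_s-S_sF\|_{HS}^2=\iint p_s(x,y)^2\{f_0(x)-f_0(y)\}^2\,dx\,dy\le2\Big(1+\frac\kappa s\Big)\langle f_0,(I-S_s)f_0\rangle .$$

The last inner product is bounded and tends to zero with $s$. By (5) and dominated convergence, $\|FR-RF\|_{HS}=o(t^{-1/2})$. In view of (16), exchanging two adjacent letters changes the trace of a word by $o(1/t)$.

The heat kernel of any nonnegative self-adjoint extension of the Laplacian on a planar open set satisfies $4\pi s\,p_s(x,x)\to1$ as $s\to0$, at each interior point (Li and Strohmaier, 2016). By (5), Assumption H and dominated convergence, for $j\ge2$,

$$t\,\mathrm{tr}(F^iR^j)\to\frac{\int f_0^i}{4\pi(j-1)}=\frac1{4\pi}\int_\Omega\int_0^\infty\frac{f_0^i}{(1+z)^j}\,dz\,dx .$$

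Writing $u=(f_0+2z^2)/(1+z)^2$, we conclude that

$$t\,\mathrm{tr}(FR^2QFR^2Q)\to\frac1{4\pi}\int_\Omega\int_0^\infty\frac{f_0^2}{(f_0+2z^2)^2}\,\{u^2\psi(u^2)\}^2\,dz\,dx .$$

The expression in braces is within $\eta$ of one, and $\int_0^\infty f_0^2(f_0+2z^2)^{-2}dz=\frac\pi4\sqrt{f_0/2}$. Letting $\eta\to0$ proves the lemma. □

**The linearized estimator.** Put $r_n=(nt)^{-1}+B_\lambda$ and $\zeta_0=f_0g_0-T\bar g_t$. By (12) and (13),

$$\|g_0-\bar g_t\|_\infty+\|\zeta_0\|_\infty\to0,\qquad \|g_0-\bar g_t\|^2+\|\zeta_0\|^2\le CB_\lambda .$$

Since $b_\lambda=T^{-1}\zeta_0+\bar g_t-g_0$, we also have $\|b_\lambda\|^2\le CB_\lambda$.

As in Silverman (1982) and Gu and Qiu (1993), consider the solution $g_*\in D(A)$ of the linear problem

$$\int f_0(g_*-g_0)v+2\lambda\langle Ag_*,Av\rangle=\nu_nv,\qquad v\in D(A). \tag{18}$$

The choice $v=T^{-1}F^{1/2}\phi_k$ shows that the $k$th coefficient of $F^{1/2}(g_*-g_0-b_\lambda)$ is $\nu_n(T^{-1}F^{1/2}\phi_k)$. Summing the variances and using $T^{-1}f_0=1$, we get

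$$\Lambda_n:=\mathbb E\int f_0(g_*-g_0)^2=\int f_0b_\lambda^2+\frac{\Theta_\lambda-1}n\le Cr_n. \tag{19}$$

**A uniformly small substitute.** For large $n$, apply Lemma B.1 with $s=\eta t$. Then $\|\xi\|_\infty\le(\eta nt)^{-1/2}\to0$ and $\mathbb EZ^2/\lambda\le C\eta r_n$. Define

$$\zeta=\zeta_0+\xi,\qquad \tilde g=\bar g_t+R^2Q\zeta,\qquad \tilde h=\tilde g-g_0,\qquad \zeta'=(I-UQ)\zeta .$$

Then $\tilde g\in D(A^2)$ and

$$T\tilde g=f_0g_0+\xi-\zeta'. \tag{20}$$

By (17), $\|\tilde h\|_\infty+\|\zeta'\|_\infty\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$, which depends on $\eta$. Moreover $\|\zeta\|^2\le Cr_n/\eta$, so $\|\zeta'\|^2\le C\eta r_n$.

Subtract (20) from (18) and test with $d=g_*-\tilde g$. This gives

$$\int f_0d^2+2\lambda\|Ad\|^2\le Z\|Ad\|+\|\zeta'\|\,\|d\|,$$

and hence $\mathbb E\int f_0d^2\le C\eta r_n$. With (19), we obtain

$$\Big|\mathbb E\int f_0\tilde h^2-\Lambda_n\Big|\le C\sqrt\eta\,r_n,\qquad \mathbb E\|\tilde h\|^2\le Cr_n. \tag{21}$$

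**Comparison with the estimator.** Let $q=f_0+\xi-2\lambda A^2\tilde g$, so that (10) holds with $\bar g=\tilde g$. By (20), $q=f_0(1+\tilde h)+\zeta'$. For large $n$ we thus have $|q-e^{\tilde g}|\le|\zeta'|+C\tilde h^2$, and Lemma B.2 applies with $g=\tilde g$:

$$\mathbb ED(\hat g,\tilde g)\le C(\eta+\epsilon_n^2)\,r_n. \tag{22}$$

Now expand

$$D(\hat g,g_0)=D(\tilde g,g_0)+D(\hat g,\tilde g)+\int(\hat f-e^{\tilde g})\tilde h+\int(e^{\tilde g}-f_0)(\hat g-\tilde g).$$

The first term equals $(1+O(\epsilon_n))\int f_0\tilde h^2$. For the last two, put $G=(\hat f-e^{\tilde g})(\hat g-\tilde g)$. The sum $|\hat f-e^{\tilde g}|+|\hat g-\tilde g|$ is at most $CG^{1/2}$ where $|\hat g-\tilde g|\le1$, and at most $CG$ elsewhere. The last two terms are therefore bounded in absolute value by

$$C\|\tilde h\|\,D(\hat g,\tilde g)^{1/2}+CD(\hat g,\tilde g).$$

By (21), (22) and the Cauchy–Schwarz inequality,

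$$\limsup_n\ r_n^{-1}\,|\mathbb ED(\hat g,g_0)-\Lambda_n|\le C\sqrt\eta .$$

Here $\eta$ is arbitrary, and $\mathbb ED(\hat g,g_0)\ge cr_n$ by Theorem 3.2. Hence $\mathbb ED(\hat g,g_0)=(1+o(1))\Lambda_n$. The first claim follows from (19) and Lemma D.1.

For $\varphi\in D(A^2)$ we have $T^{-1}F\varphi-\varphi=-2\lambda T^{-1}A^2\varphi\to0$ in $L^2$. By uniform boundedness and density, $T^{-1}F\varphi\to\varphi$ for every $\varphi\in L^2$. If $g_0\in D(A^2)$, it follows that $b_\lambda/\lambda=-2T^{-1}A^2g_0\to-2A^2g_0/f_0$ in $L^2$. This proves the second claim. □

## E Proof of Theorem 3.5

We may assume $N_\lambda<\infty$. Fix $\tau>0$ and put $t=M\tau$. Since $\int f_0=1$, $f_0\le M$ and $\mu_1>0$, the form

$$b(u,v)=\int f_0uv+t\int\nabla u\cdot\nabla v$$

is an equivalent inner product on $H^1(\Omega)$. Hence $G=(f_0+tA)^{-1}$ is self-adjoint on $L^2$ and bounded from $L^2$ to $D(A)$. It satisfies $Gf_0=1$. Testing with the negative part of $G\varphi$ shows that $\varphi\ge0$ implies $G\varphi\ge0$.

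For each $x\in\Omega$, the functional $\varphi\mapsto G\varphi(x)$ is thus represented by a nonnegative $G(x,\cdot)\in L^2$. Define

$$u=\frac1n\sum_{i=1}^nG(X_i,\cdot),\qquad q=f_0u .$$

Since $G$ is symmetric and $Gf_0=1$, the function $q$ is a probability density and $\mathbb Eu=1$ almost everywhere.

**Lemma E.1.** $\ \mathbb E\,\mathrm{KL}(q\|f_0)\le n^{-1}\sum_{k\ge1}(1+\tau\mu_k)^{-2}$.

*Proof.* The inequality $\log u\le u-1$ gives

$$\mathbb E\,\mathrm{KL}(q\|f_0)\le\mathbb E\int f_0(u-1)^2=\frac1n\Big(\|f_0^{1/2}Gf_0^{1/2}\|_{HS}^2-1\Big).$$

We have $f_0^{1/2}Gf_0^{1/2}=JJ^*$, where $Jv=f_0^{1/2}v$ is a compact map from $(H^1,b)$ to $L^2$. Its nonzero eigenvalues are those of $J^*J$, whose Rayleigh quotient satisfies

$$\frac{\int f_0v^2}{b(v,v)}\le\Big(1+\tau\frac{\|\nabla v\|^2}{\|v\|^2}\Big)^{-1}.$$

By the min–max principle, these eigenvalues, in decreasing order and indexed from $k=0$, are at most $(1+\tau\mu_k)^{-1}$. The bound for $k=0$ is one, which cancels the term $-1$. □

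**Lemma E.2.** *There is a centred random element $w$ of $L^2$ such that $P_nv=\langle q,v\rangle+\langle w,A_Wv\rangle$ for all $v\in V_W$, and*

$$\mathbb E\|w\|^2\le\frac Mn\sum_{k\ge1}\min\Big(\frac1{\mu_k^2},\ \frac\tau{4\mu_k},\ \omega\tau^2\Big).$$

*Proof.* Let $\Gamma v=G(f_0v)$. Then $P_nv-\langle q,v\rangle=P_n(v-\Gamma v)$. This functional is continuous on $V_W$ and vanishes on constants. It therefore equals $\langle w,A_Wv\rangle$, with

$$w=\sum_{k\ge1}\frac{P_n(e_k-\Gamma e_k)}{\mu_k^W}\,e_k .$$

For $v\in H^1$, the function $z=\Gamma v$ satisfies

$$\int f_0(v-z)\varphi=t\int\nabla z\cdot\nabla\varphi,\qquad\varphi\in H^1 .$$

Taking $\varphi=1$ shows that the coefficients of $w$ are centred. With $I(v)=\int f_0(v-\Gamma v)^2$, we thus have $\mathbb E\|w\|^2=n^{-1}\sum_{k\ge1}I(e_k)/(\mu_k^W)^2$. We bound $I(v)$ in three ways.

- Taking $\varphi=z$ gives $\int f_0(v-z)z\ge0$, so $I(v)\le\int f_0v^2\le M\|v\|^2$.
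- Taking $\varphi=v-z$ gives $I(v)=t\int\nabla z\cdot\nabla(v-z)\le t\|\nabla v\|^2/4$.
- If $v\in D(A)$ and $m>0$, the same identity gives $I(v)\le t\langle Av,v-z\rangle$, so $I(v)\le t^2\|Av\|^2/m$.

Apply these to $v=e_k$, using the third only when $\omega<\infty$. Since $t=M\tau$ and $\mu_k^W\ge\mu_k$, the lemma follows. □

Let $h=\hat g_W-g$. Then $\int\hat f_Wh=\mathrm{KL}(\hat f_W\|e^g)$ and $\langle q,h\rangle=\mathrm{KL}(q\|e^g)-\mathrm{KL}(q\|\hat f_W)$. The last two divergences are finite because $q$, $g$ and $\hat g_W$ lie in $L^2$. Inequality (3) and Lemma E.2 give

$$\begin{aligned}\mathrm{KL}(\hat f_W\|e^g)+\mathrm{KL}(q\|\hat f_W)&\le\mathrm{KL}(q\|e^g)+\langle w-2\lambda A_Wg,A_Wh\rangle-2\lambda\|A_Wh\|^2\\&\le\mathrm{KL}(q\|e^g)+\frac{\|w-2\lambda A_Wg\|^2}{8\lambda}.\end{aligned}$$

Since $\mathbb Eq=f_0$ and $\mathbb Ew=0$, the expectation of the right side equals

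$$\mathrm{KL}(f_0\|e^g)+\frac\lambda2\|A_Wg\|^2+\mathbb E\,\mathrm{KL}(q\|f_0)+\frac{\mathbb E\|w\|^2}{8\lambda}.$$

The two lemmas and an infimum over $\tau$ prove the first inequality of the theorem. The second follows in the same way from

$$\mathrm{Hel}^2(\hat f_W,f_0)\le2\,\mathrm{KL}(q\|\hat f_W)+2\,\mathrm{KL}(q\|f_0).$$

Finally, let $\mu_k\ge ak$. Comparison with integrals gives $\sum_{k\ge1}(1+\tau\mu_k)^{-2}\le1/(a\tau)$ and

$$\sum_{k\ge1}\min\Big(\frac1{\mu_k^2},\frac\tau{4\mu_k},\omega\tau^2\Big)\le\frac\tau{4a}\Big\{2+\min\Big(\log(16\omega),\ \log_+\frac4{a\tau}\Big)\Big\}.$$

Take $\tau=\{32\lambda/(M\ell)\}^{1/2}$. The expression in braces is then at most $\ell$. If $\ell=5+\log\omega$, this holds because $2+\log16<5$. If $\ell=5+y$ with $y=\log_+\{M/(a^2\lambda)\}$, it holds because

$$2+\log_+\frac4{a\tau}\le2+\tfrac12\log(\ell/2)+\tfrac y2\le\ell .$$

Therefore

$$N_\lambda\le\frac1{a\tau}+\frac{M\ell\tau}{32a\lambda}=\frac1a\sqrt{\frac{M\ell}{8\lambda}}.\qquad\square$$

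## F Proof of Theorem 4.1

Here constants depend on $\Omega$ and $\|Ag_0\|$. Assumption H holds because $\Omega$ is Lipschitz. By (7) and $\mu_1>0$, the oscillation of $g_0$ is at most $C$. Since $\int e^{g_0}=1=|\Omega|$, Assumption B holds with $K\le C$.

Apply Lemma B.1 with $s=64e^{2K}\max(t,\delta_W)$, and put $q=f_0+\xi$. Then $|q-f_0|\le f_0/8$. Let $\bar g=\Pi g_0$. For $v\in W$ we have $\langle A_W\bar g,v\rangle=\langle Ag_0,v\rangle$, so $\|A_W\bar g\|\le\|Ag_0\|$. Thus (10) holds with $Z+2\lambda\|Ag_0\|$ in place of $Z$. Writing $\varepsilon=g_0-\Pi g_0$, Lemma B.2 gives

$$\mathbb ED(\hat g_W,g_0)\le C\Big(\frac s{n\lambda}+\lambda+\frac1{ns}+\int\varepsilon^2e^{4|\varepsilon|}\Big).$$

It remains to bound the last integral. The function $\varepsilon$ has mean zero and satisfies

$$\|\varepsilon\|\le C\delta_W,\qquad \|\nabla\varepsilon\|^2=\langle Ag_0,\varepsilon\rangle\le C\delta_W,\qquad \|\nabla\varepsilon\|\le\|\nabla g_0\|\le C .$$

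On a planar Lipschitz domain, $\sup\{\int e^{\gamma|v|}:\|v\|_{H^1}\le1\}<\infty$ for every $\gamma>0$ (Trudinger, 1967). If $\varepsilon\ne0$, we apply this to $v=\varepsilon/\|\varepsilon\|_{H^1}$ and obtain

$$\int\varepsilon^2e^{4|\varepsilon|}\le e^4\|\varepsilon\|^2+\int\varepsilon^4e^{4|\varepsilon|}\le C\delta_W^2+C\|\varepsilon\|_{H^1}^4\le C\delta_W^2 .$$

This proves the theorem.

The proof of Lemma B.2 uses (4) only for $v=\hat g_W-\bar g$. With $W=H^1(\Omega)$ and $\bar g=g_0$, the argument therefore applies to a minimizer over any linear subspace of $D(A)$ containing $g_0$. This proves the last remark of Section 4. □
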